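# The knots of the maximum penalized-likelihood density estimator and its computation in nearly linear time

Claude

*Autonomous unpublished manuscript*

*The density estimator that maximizes the log likelihood minus $\alpha\int (f^{(k)})^2$ is usually replaced by a discrete version, because nonnegativity creates knots at unknown places. We describe these knots for every $k$. When $k\ge3$ there are infinitely many of them, provided that the sample keeps away from the ends of the interval and one observation is isolated, both on the scale $(\alpha/N)^{1/(2k+1)}$. Nevertheless, for fixed $k$ and any $N$ distinct observations, the undiscretized estimator can be computed to Sobolev accuracy $\varepsilon$ with its constraints met exactly. The expected number of arithmetic operations is $N$ times a polynomial in the logarithms of $1/\varepsilon$, $N$, $\alpha$ and the smallest spacing. The same holds for least squares smoothing splines on $[0,1]$ under a constraint $u^{(r)}\ge0$ with $r<k$, where we assume $\alpha\ge1/N$ if $r\ge1$.*

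## 1. Introduction

Let $x_1<\dots<x_N$ be observations in $(a,b)$, let $k\ge1$ and let $\alpha>0$. The *maximum penalized-likelihood estimator* (MPLE) $f^*$ solves

$$
\text{maximize }\ \sum_{i=1}^N\log f(x_i)-\alpha\int_a^b (f^{(k)})^2\quad\text{subject to } f\in H_0^k(a,b),\ f\ge0,\ \int f=1. \tag{1.1}
$$

Here $H^k_0$ is the Sobolev space of functions whose derivatives of order less than $k$ vanish at both ends. A *knot* of $f^*$ is a point of $(a,b)$ near which $f^*$ is not a polynomial.

Penalized likelihood goes back to Good and Gaskins [11]. De Montricher, Tapia and Thompson [7] proved that (1.1) has a unique solution. They described it as a spline of degree $2k$ whose knots in $\{f^*>0\}$ are the observations. Scott, Tapia and Thompson [15] named the determination of the remaining knots as an open problem, and as the obstacle to computing $f^*$. They therefore passed to an equally spaced mesh. For $k=1$ they showed that at most two extra knots separate neighboring observations, and that the discrete solution tends to $f^*$.

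We return to (1.1) itself and prove three things.

1. Between neighboring observations, the zeros of $f^*$ form at most an interval and two sequences, along which the penalty decays geometrically at a rate depending only on $k$ (Theorem 3.1).
2. For $k\ge3$ infinite sequences do occur, under a simple condition on the spacings (Theorem 3.2). So $f^*$ need not be a spline with finitely many knots.
3. For every fixed $k$, the estimator can be computed in expected time nearly linear in $N$ and polynomial in the number of correct digits. The same holds for the positions of all knots whose jump exceeds the tolerance (Theorem 5.1 and Corollary 5.1). No nondegeneracy of the solution is assumed.

Theorem 5.1 also covers nonnegative, monotone and convex smoothing splines, when the penalty has higher order than the constraint and, in the last two cases, $\alpha\ge1/N$.

Such splines were studied by Wright and Wegman [18] and Utreras [17]. Algorithms that add or move knots have been developed mainly for the cubic case [9], [12], [16]. Papp and Alizadeh [13] and Arai and Kitahara [1] optimize over nonnegative splines with prescribed knots. For related problems over measures, Flinth, de Gournay and Weiss [10] prove linear convergence of an exchange method when the solution is nondegenerate and has finitely many atoms. We know of no earlier algorithm for (1.1) whose cost is polynomial in $\log(1/\varepsilon)$ for $k\ge3$, and no earlier nearly linear bound of this kind for any $k$.

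Several ideas are borrowed. Robbins [14] found geometrically accumulating contacts in a control problem that amounts to our problem between observations with $k=3$. The argument of Lemma 3.1 belongs to the energy method for compact support; see Bernis [3]. Alternating thresholding with refinement is an idea of Cohen, Dahmen and DeVore [6]. Lemma 5.1 is an explicit form of the constructions of Ben-Tal and Nemirovski [2] and Bogomolov, Fiorini, Maksimenko and Pashkovich [5].

An affine change of variable replaces $\alpha$ by $\alpha(b-a)^{-2k-1}$, so we take $(a,b)=(0,1)$. Constants $C,c,\rho$ and those in $O(\cdot)$ depend only on $k$. Put $\theta(t)=t(1-t)$. We shall use two published results.

**Theorem 1.1** (Boggio [4]). *The reproducing kernel of $H_0^m(0,1)$ for the inner product $\int u^{(m)}v^{(m)}$ is the symmetric function given for $t\le s$ by*

$$
G(t,s)=\frac1{((m-1)!)^2}\int_0^{t(1-s)}y^{m-1}(y+s-t)^{m-1}\,dy .
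$$

For $t\le s$ this is comparable to $\theta(t)^m\theta(s)^{m-1}(1-s)/(1-t)$. Using reflection for $t\ge s$, we get

$$
c\,\kappa(t,s)\le \frac{G(t,s)}{\theta(t)^m\theta(s)^{m-1}}\le C, \tag{1.2}
$$

where one may take $\kappa=1-s$ for $t\le s$ and $\kappa=s$ for $t\ge s$.

**Theorem 1.2** (Dong, Lee and Ye [8, Theorem 1.1]). *Consider the linear program $\min\{c^Tx: Ax=b,\ \underline x\le x\le\overline x\}$, where $A$ has $n$ columns and full row rank. Join two rows when some column is nonzero in both, and suppose that a tree decomposition of this graph of width $w$ is given. Suppose that some feasible point is at distance at least $\varrho$ from all the bounds, and let $R=|\overline x-\underline x|$. For $0<\epsilon\le\frac12$, a randomized algorithm finds a feasible point whose value is within $\epsilon|c|R$ of the minimum. Its expected number of operations is $nw^2\log(R/\epsilon\varrho)$, up to polylogarithmic factors.*

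## 2. Constrained smoothing problems

Write $\|u\|^2=\int_0^1(u^{(k)})^2$. We treat two problems together. In each, $F$ is minimized over the *admissible* functions, namely the members of the stated space with $u^{(r)}\ge0$.

*Problem* D($\lambda$). Here $r=0$, the space is $H_0^k(0,1)$, $\lambda$ is real, and

$$
F(u)=\tfrac12\|u\|^2+\lambda\int u-\frac1{2\alpha}\sum\log u(x_i).
$$

*Problem* S. Here $0\le r<k\le N$, the space is $H^k(0,1)$, $\alpha\ge1/N$ if $r\ge1$, and

$$
F(u)=\tfrac12\|u\|^2+\frac1{2\alpha}\sum\bigl(u(x_i)-y_i\bigr)^2 .
$$

Both functionals are strictly convex, coercive and lower semicontinuous, so each problem has a unique solution $u^*$. By convex duality $f^*$ solves D($\lambda^*$) for some $\lambda^*$. Varying $f^*$ by a constant factor gives

$$
\lambda^*=N/(2\alpha)-\|f^*\|^2. \tag{2.1}
$$

The *gaps* are the $N+1$ open intervals into which the $x_i$ cut $(0,1)$. Given a tolerance $\varepsilon$, let $L\ge2$ be the least integer for which $2^L$ bounds $N$, $\alpha$, $1/\alpha$, $1/\varepsilon$, the reciprocals of the gap lengths and, in Problem S, the $|y_i|$.

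On $H^k_0$ we have $\log u\le u\le\|u\|$. Comparing $f^*$ with a multiple of $\theta^k$ therefore gives $\|f^*\|,|\lambda^*|\le2^{O(L)}$. In quantitative statements we only consider $|\lambda|\le2^{O(L)}$. In Problem S, interpolation at $k$ of the $x_i$ gives

$$
\max_{j<k}\sup|v^{(j)}|\le2^{O(L)}\bigl(\|v\|+\max_i|v(x_i)|\bigr). \tag{2.2}
$$

Let $u_0=\theta^k$ in Problem D and $u_0=0$ in Problem S. Then $-2^{O(L)}\le F(u^*)\le F(u_0)\le2^{O(L)}$. If $F(u)\le F(u_0)$, then $\|u\|$ and the derivatives of $u$ of order less than $k$ are bounded by $2^{O(L)}$.

If $u^*+e$ is admissible, then

$$
F(u^*+e)-F(u^*)=F'(u^*)e+\tfrac12\|e\|^2+R(e), \tag{2.3}
$$

and all three terms on the right are nonnegative. The remainder $R(e)$ comes from the sum over the data and vanishes when all $e(x_i)=0$. In Problem S it equals $\sum e(x_i)^2/(2\alpha)$.

Put

$$
m=k-r,\qquad g=u^{*(r)},\qquad E(I)=\int_I(g^{(m)})^2 .
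$$

Define the *load* $\ell$ to be $\lambda$ in Problem D, to be $0$ in Problem S with $r=0$, and otherwise to be

$$
\ell(t)=\frac1{\alpha\,(r-1)!}\sum_i\bigl(u^*(x_i)-y_i\bigr)(x_i-t)_+^{r-1}. \tag{2.4}
$$

On each gap $\ell$ is a polynomial of degree at most $r$.

Let $\mathcal I$ denote $r$-fold integration from $0$. The functional $\psi\mapsto F'(u^*)\mathcal I\psi$ is nonnegative on nonnegative test functions, and it vanishes on test functions supported in $\{g>0\}$. Hence there is a Radon measure $\mu\ge0$ on the union of the gaps, carried by $\{g=0\}$, such that

$$
(-1)^mg^{(2m)}+\ell=\mu\quad\text{on each gap.} \tag{2.5}
$$

If $I$ is an open subinterval of a gap and $0\le\psi\in H_0^m(I)$, then

$$
F'(u^*)\mathcal I\psi=\int_I\bigl(g^{(m)}\psi^{(m)}+\ell\psi\bigr)=\int_I\psi\,d\mu. \tag{2.6}
$$

To see this, multiply $\psi$ by an increasing sequence of cutoffs, and use Hardy's inequality and monotone convergence.

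In Problem D, $u^*$ is positive near the observations, and on all of $(0,1)$

$$
(-1)^ku^{*(2k)}+\lambda=\mu+\nu,\qquad \nu=\sum_i\frac{\delta_{x_i}}{2\alpha\,u^*(x_i)} . \tag{2.7}
$$

**Lemma 2.1.** *We have $W:=\int\theta^{m-1}d\mu\le2^{O(L)}$. In Problem D, $u^*$ has a zero in $(0,1)$ only if $\lambda>0$.*

*Proof.* In Problem S, if $0\le\psi\le1$ is a test function supported in the gaps, then $\int\psi\,d\mu\le F'(u^*)\mathcal I1\le2^{O(L)}$. This bounds the total mass of $\mu$.

In Problem D there is nothing to prove unless $u^*(z)=0$ for some $z\in(0,1)$. Testing (2.7) with $G(z,\cdot)$ gives

$$
\int G(z,s)\,d(\mu+\nu)(s)=\lambda\int G(z,s)\,ds .
$$

Thus $\lambda>0$. By (1.2), both $\int_{s\ge z}(1-s)\theta^{k-1}d\mu$ and $\int_{s\le z}s\,\theta^{k-1}d\mu$ are at most $C\lambda$. Let $z$ tend to the infimum of the zeros in the first bound and to their supremum in the second, and add. ∎

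## 3. The knots of the MPLE

**Theorem 3.1.** *In each gap the zeros of $f^*$ consist of an interval $K$, which may be empty or a point, and two sequences of isolated points, which may be empty, finite or infinite. The left sequence increases and the right one decreases. Every knot in the gap is a term of one of the sequences or an end of $K$. There is $\rho<1$ such that each sequence $z_1,z_2,\dots$ satisfies*

$$
\lambda^{*2}|z_i-z_j|^{2k+1}+\Bigl|\int_{z_j}^{z_i}(f^{*(k)})^2\Bigr|\le C\rho^{\,j}\|f^*\|^2\qquad(i>j).
$$

*If $k\le2$, both sequences are empty.*

The proof rests on two lemmas. We state them for both problems of Section 2, since the algorithm needs them too.

**Lemma 3.1.** *Let $\Delta$ be an open subinterval of a gap. If $\ell<0$ on $\Delta$, then $g$ has at most $2m$ zeros in $\Delta$. If $\ell\ge0$ on $\Delta$, then $\Delta$ is the union of three consecutive, possibly empty, intervals $\Delta_-,K,\Delta_+$ with the following properties.*

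(i) *$(g^{(m)})^2+\ell g=0$ almost everywhere on $K$.*

(ii) *The zeros of $g$ in any open interval $J\subset\Delta_+$ are isolated and can be numbered $z_1>z_2>\cdots$. They satisfy*

$$
E\bigl(J\cap(0,z_j)\bigr)\le C\rho^{\,j}E(J).
$$

*The reflected statement holds in $\Delta_-$.*

(iii) *If $m\le2$, all zeros of $g$ in $\Delta$ lie in $K$.*

*Proof.* A divided difference of $g$ at $2m+1$ distinct points is the integral of a nonnegative B-spline against $g^{(2m)}$. If $\ell<0$, it is nonzero by (2.5). This proves the first assertion.

Now let $\ell\ge0$ and set

$$
Q=\sum_{j=0}^{m-1}(-1)^jg^{(m-1-j)}g^{(m+j)}.
$$

The function $g^{(2m-1)}$ is locally of bounded variation and jumps only where $g=0$, so $Q$ is continuous. Its derivative telescopes, and since $g\mu=0$ we obtain

$$
Q'=(g^{(m)})^2+\ell g\ge0. \tag{3.1}
$$

Let $\Delta_-,K,\Delta_+$ be the sets where $Q$ is negative, zero and positive. Then (i) holds.

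Each term of $Q$ contains a derivative of $g$ of order less than $m$. All these derivatives vanish at a nonisolated zero, by Rolle's theorem. If $m\le2$ they vanish at every zero, because $g\ge0$. This proves (iii), and shows that the zeros outside $K$ are isolated.

Let $t_0<\dots<t_m$ be consecutive zeros in $\Delta_+$. Let $P$ be the longest of the $m$ pieces between them. Each derivative of order less than $m$ vanishes somewhere in $[t_0,t_m]$, so

$$
\sup_P g^2\le C|P|^{2m-1}E([t_0,t_m]).
$$

On $P$ the function $g$ is a polynomial of degree at most $2k$. Markov's inequality therefore gives $Q\le C|P|^{1-2m}\sup_Pg^2$ on $P$. Together with (3.1), this yields

$$
Q(t_0)\le C_1E([t_0,t_m]),\qquad Q(t_0)\le\frac{C_1}{1+C_1}\,Q(t_m). \tag{3.2}
$$

Suppose that a zero $z\in J$ has at least $j\ge m$ zeros of $J$ on its right. Apply the second inequality to $\lfloor j/m\rfloor-1$ successive blocks of $m$ pieces, and the first to the next block. The result is $Q(z)\le C\rho^{\,j}E(J)$, where $\rho^m=C_1/(1+C_1)$.

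Since $Q(z)>0$, only finitely many zeros of $J$ lie to the right of $z$. Moreover $E(J\cap(0,z))\le Q(z)$ by (3.1). This proves (ii), the bound being trivial for the first $m$ zeros. ∎

**Lemma 3.2.** *Let $J$ be an open subinterval of a gap. Unless $g$ vanishes on the middle third of $J$,*

$$
|J|^{2m+1}\inf_J\ell^2\le C\,E(J).
$$

*Proof.* We may suppose that $\Lambda=\inf_J|\ell|>0$. Let $P\subset J$ be an open interval without zeros. In (2.6) take for $\psi$ the function $\theta^m$ transported to $P$. The right side is zero, so the Cauchy–Schwarz inequality gives

$$
|P|\le C\bigl(E(P)/\Lambda^2\bigr)^{1/(2m+1)}. \tag{3.3}
$$

If $\ell<0$, some such $P$ has length at least $|J|/(2m+1)$, and we are done.

If $\ell>0$, apply Lemma 3.1 to $\Delta=J$. By (i) the middle third is not contained in $K$. Hence one outer third lies in $\Delta_+$ or in $\Delta_-$. By (ii) the zeros cut this third into pieces $P_j$ with $E(P_j)\le C\rho^{\,j}E(J)$. Sum (3.3) over these pieces. ∎

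*Proof of Theorem 3.1.* If there are any zeros, then $\lambda^*>0$ by Lemma 2.1. Apply Lemma 3.1 to each gap. If $K$ has an interior, then $f^*=0$ on $K$ by (i). If $K$ is a single point at which $f^*>0$, discard it. By (2.5), $f^*$ is locally a polynomial at the points of the gap where it is positive. The displayed bound follows from (ii) and Lemma 3.2, and the last assertion is (iii). ∎

We next show that infinite sequences arise from ordinary samples.

**Theorem 3.2.** *Let $k\ge3$. There is a constant $C_0$ with the following property. Suppose that the first gap, the last gap and the two gaps adjacent to some observation all have length greater than $C_0(\alpha/N)^{1/(2k+1)}$. Then $f^*$ has infinitely many knots and infinitely many local maxima. More precisely, $f^{*(2k-1)}$ jumps at distinct points $\zeta_j$ that converge monotonically to a point $\zeta$ and satisfy*

$$
|\zeta_{j+1}-\zeta|\ge|\zeta_j-\zeta|/(2k).
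$$

*Proof.* Put $n=N/(2\alpha)$. There are three steps.

*Step 1: a lower bound for $\lambda^*$.* We show that $\lambda^*>\gamma n$ for a constant $\gamma>0$. Suppose instead that $\lambda^*\le\Lambda:=\gamma n$, and extend $f^*$ by zero. For each observation $x$, let $h$ be the largest number such that $B=[x-h,x+h]$ satisfies

$$
\int_Bf^*=\Lambda h^{2k+1}.
$$

Then $0<h\le\Lambda^{-1/(2k+1)}$, because $f^*(x)>0$ and $\int f^*=1$. If $C_0$ is large in terms of $\gamma$, the concentric interval $4B$ lies in $(0,1)$. By maximality, $\int_{4B}f^*\le C\Lambda h^{2k+1}$.

By (2.7), $(-1)^kf^{*(2k)}+\Lambda$ is a measure that dominates $\nu$. Test it with a smooth cutoff equal to $1$ on $3B$ and supported in $4B$. This shows that its mass on $3B$ is at most $C\Lambda h$. So on $3B$ the function $f^*$ is within $C\Lambda h^{2k}$ of a polynomial of degree less than $2k$. The bound on its integral then gives $\sup_{3B}f^*\le C\Lambda h^{2k}$. Hence

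$$
\int_{3B}f^*\,d\nu\le C\Lambda^2h^{2k+1}=C\Lambda\int_Bf^*.
$$

By Vitali's lemma there are disjoint intervals $B$ whose triples cover the sample. Summing over them gives $n=\int f^*d\nu\le C\gamma n$, with $C$ independent of $\gamma$. This is false for small $\gamma$.

*Step 2: a first isolated zero.* By Step 1 and (2.1), $\|f^*\|^2\le n$. Lemma 3.2 now shows that $f^*$ vanishes on the middle third of every gap longer than $Cn^{-1/(2k+1)}$. Let $x$ be the observation in the hypothesis. For large $C_0$, the intervals $K$ in both adjacent gaps have interior. Let $\zeta<x<\zeta'$ be their ends nearest to $x$.

The function $f^*$ vanishes just outside $[\zeta,\zeta']$. So by (2.7) the measure $\mu+\nu-\lambda^*dt$, restricted to $[\zeta,\zeta']$, annihilates all polynomials of degree less than $2k$. Since $k\ge3$, these include

$$
(t-\zeta)(\zeta'-t)(t-x)^2.
$$

This polynomial has positive Lebesgue integral over $[\zeta,\zeta']$ and vanishes at $\zeta$, $x$ and $\zeta'$. Therefore $\mu$ charges $(\zeta,x)$ or $(x,\zeta')$. By reflection we may assume that $f^*$ has a zero $z\in(\zeta,x)$.

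*Step 3: every such zero forces another.* Place the origin at $\zeta$. Integrate (2.7) from the left and use $f^*(z)=f^{*\prime}(z)=0$. This gives

$$
\int_{[0,z)}(z-s)^j\,d\mu(s)=\frac{\lambda^*z^{j+1}}{j+1},\qquad j=2k-2,\ 2k-1.
$$

Thus the probability measure on $[0,z)$ proportional to $(z-s)^{2k-2}d\mu(s)$ has mean $z/(2k)$. Consequently $\mu$ charges $[z/(2k),z)$. The zeros there are isolated, so one of them is an atom of $\mu$, and $f^{*(2k-1)}$ jumps at it.

Repeat the argument from this atom. We obtain a decreasing sequence of atoms. Its limit is a nonisolated zero and therefore equals $\zeta$. A positive local maximum lies between any two successive terms. ∎

**Corollary 3.1.** *Let $k\ge3$. For every sample of distinct points, $f^*$ has infinitely many knots for all sufficiently small $\alpha$. For a standard normal sample it has infinitely many knots with probability tending to one, if $a\le x_1-1$, $b\ge x_N+1$ and $\alpha\le N^{1-\beta}$ for a fixed $\beta>0$.*

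*Proof.* The hypothesis of Theorem 3.2 is invariant under rescaling of the interval. For a fixed sample it holds when $\alpha$ is small. For a normal sample, $(2\log N)^{1/2}(x_N-x_{N-1})$ has an exponential limit law. So with probability tending to one the hypothesis holds for the observation $x_N$. ∎

## 4. Approximation results

A *mesh* $T$ is a partition of $[0,1]$ into cells whose nodes include the $x_i$. Let $S(T)$ be the set of admissible functions that are polynomials of degree at most $2k$ on each cell. We show how any approximate solution yields a small mesh that carries a better one.

If $r=0$, call the gaps *base intervals*. If $r\ge1$, obtain the base intervals by cutting each gap $\Delta$ into $\lceil N|\Delta|\rceil$ equal parts. There are $O(N)$ base intervals. Their largest length $h_0$ is at most $1/N$ when $r\ge1$.

Repeated bisection of the base intervals gives the *dyadic intervals* of depths $0,1,2,\dots$. A dyadic interval $I$ is *interior* if the open concentric interval $3I$ lies in its base interval. For interior $I$, let $\psi_I$ be the function $(9\theta/2)^m$ transported to $3I$. Then $\psi_I\ge1$ on $\bar I$.

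Suppose that we are given a number $\delta$ with $|\log\delta|=O(L)$, a piecewise polynomial $u$ of degree at most $2k$, and a function $\tilde\ell$ that is a polynomial of degree at most $r$ on each gap. Suppose also that

$$
\|u-u^*\|\le2\delta,\qquad h_0^m\sup|\tilde\ell-\ell|\le2\delta. \tag{4.1}
$$

Put $\tau=\delta/\sqrt N$, and for interior $I$ put

$$
\tilde A_I=|I|^{m-1/2}\int_{3I}\bigl(u^{(k)}\psi_I^{(m)}+\tilde\ell\psi_I\bigr),\qquad \tilde B_I=\Bigl(\int_{3I}(u^{(k)})^2\Bigr)^{1/2}.
$$

The first quantity estimates the mass of $\mu$ near $I$. The second detects whether the solution is flat there.

*Refinement rule.* Start from the base intervals. Bisect an interval $I$ of depth less than $D$ if at least one of the following holds:

- (a) $I$ is not interior;
- (b) $\sup_{3I}|\tilde\ell|>2\inf_{3I}|\tilde\ell|$;
- (c) $\min(\tilde A_I,\tilde B_I)>\tau$.

Treat the two halves in the same way. When the process ends, cut every remaining interval into $M$ equal cells.

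**Theorem 4.1.** *There are $D=O(L)$ and $M=O(L^2)$ such that, under (4.1), the rule produces a mesh $T$ with $O(NL^4)$ cells, each of length at least $2^{-O(L)}$, and*

$$
\min_{S(T)}F\le F(u^*)+\delta^2/8.
$$

The size of $T$ does not depend on the mesh that carried $u$, so the rule can be iterated. The proof follows two lemmas.

For an open cell $I$, let $\hat t\in(0,1)$ be the affine coordinate on $I$. Put $\eta(I)=0$ if $g$ vanishes on $I$, and otherwise

$$
\eta(I)=|I|^{2m-1}w(I)^2,\qquad w(I)=\int_I\theta(\hat s)^{m-1}d\mu(s).
$$

Since $|I|\theta(\hat s)\le\theta(s)$, we have

$$
\eta(I)\le|I|\Bigl(\int_I\theta^{m-1}d\mu\Bigr)^2<\infty. \tag{4.2}
$$

**Lemma 4.1.** *If $T$ refines the base intervals, then $\min_{S(T)}F-F(u^*)\le C\sum_{I\in T}\eta(I)$.*

*Proof.* If $g$ vanishes on $I$, put $e_I=0$. Otherwise let $h=|I|$. Let $\pi$ be the polynomial that satisfies $(-1)^m\pi^{(2m)}=-\ell$ and matches the derivatives of $g$ of order less than $m$ at both ends of $I$. By (2.6), the function $v=g-\pi\in H^m_0(I)$ satisfies

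$$
\int v^{(m)}\psi^{(m)}=\int\psi\,d\mu\qquad\text{for }0\le\psi\in H_0^m(I).
$$

Taking for $\psi$ the reproducing kernel and using (1.2), we find

$$
0\le v(t)=h^{2m-1}\int_IG(\hat t,\hat s)\,d\mu(s)\le Ch^{2m-1}w(I)\,\theta(\hat t)^m=:\bar v(t).
$$

Put $e_I=\bar v-v$. Then $0\le e_I\in H_0^m(I)$, and $g+e_I=\pi+\bar v$ is a nonnegative polynomial of degree at most $2m+r$.

Both $\int(v^{(m)})^2=\int v\,d\mu$ and $\int e_I\,d\mu$ are at most $\int\bar v\,d\mu\le C\eta(I)$. Also $\int(\bar v^{(m)})^2\le C\eta(I)$. Therefore

$$
\int(e_I^{(m)})^2+\int e_I\,d\mu\le C\eta(I),\qquad\int e_I\le Ch^{m+1/2}\eta(I)^{1/2}.
$$

Let $e=\mathcal I\sum e_I$. Then $u^*+e\in S(T)$. By (2.6), the first two terms in (2.3) are at most $C\sum\eta(I)$. If $r=0$, then $e$ vanishes at the observations and $R(e)=0$. If $r\ge1$, the Cauchy–Schwarz inequality gives

$$
R(e)\le\frac N{2\alpha}\Bigl(\sum\int e_I\Bigr)^2\le CN^2h_0^{2m}\sum\eta(I)\le C\sum\eta(I).\qquad∎
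$$

Define the exact quantities and their error bound by

$$
A_I=|I|^{m-1/2}\int\psi_I\,d\mu,\qquad B_I=E(3I)^{1/2},
$$

$$
d_I=\Bigl(\int_{3I}(u^{(k)}-u^{*(k)})^2\Bigr)^{1/2}+|I|^{m+1/2}\sup|\tilde\ell-\ell|.
$$

At each depth the intervals $3I$ overlap at most three times. So (2.6) and (4.1) give

$$
|\tilde A_I-A_I|+|\tilde B_I-B_I|\le Cd_I,\qquad\sum_{I\text{ interior, of depth }j}d_I^2\le C\delta^2. \tag{4.3}
$$

**Lemma 4.2.** *At each depth the rule bisects $O(NL)$ intervals.*

*Proof.* Condition (a) selects at most two intervals in each base interval. Condition (b) can hold only within distance $C|I|$ of a complex root of $\tilde\ell$. So it selects $O(1)$ intervals in each base interval.

By (4.3), only $O(\delta^2/\tau^2)=O(N)$ intervals have $|\tilde A_I-A_I|+|\tilde B_I-B_I|>\tau/2$. Any other interval satisfying (c) has $A_I>0$ and $B_I>\tau/2$. For such an interval, $3I$ contains a zero of $g$ and $E(3I)>\tau^2/4$.

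Cut each gap at the roots of $\ell$, unless $\ell$ vanishes identically there, and apply Lemma 3.1 to each part. A part with $\ell<0$ has at most $2m$ zeros. Now take a part with $\ell\ge0$, and recall that $E((0,1))\le2^{O(L)}$ and $\tau\ge2^{-O(L)}$. By (i) and (ii), all but $O(L)$ of its zeros lie in a single interval $K'$ with $E(K')\le\tau^2/4$.

Call a point *special* if it is a cut point, an end of some $K'$, or a zero outside the intervals $K'$. There are $O(NL)$ special points. If $3I$ contains a zero and $E(3I)>\tau^2/4$, then $3I$ contains a special point. At a given depth each point lies in at most three of the intervals $3I$. ∎

*Proof of Theorem 4.1.* By Lemma 4.2, bisection ends with $O(NLD)$ intervals. By (4.2), the cells inside those of depth $D$ contribute at most $2^{-D}W^2$ to $\sum\eta$.

Let $I$ be any other final interval on which $g$ is not identically zero. We claim that

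$$
A_I\le C(\tau+d_I). \tag{4.4}
$$

If $\tilde A_I\le\tau$, this follows from (4.3). Otherwise $\tilde B_I\le\tau$. By (2.6),

$$
A_I\le CB_I+C|I|^{m+1/2}\sup_{3I}|\ell|. \tag{4.5}
$$

Since (b) fails, $\sup_{3I}|\ell|\le2\inf_{3I}|\ell|+3\sup|\tilde\ell-\ell|$. Lemma 3.2 gives $|I|^{m+1/2}\inf_{3I}|\ell|\le CB_I$. Hence $A_I\le C(B_I+d_I)$, which implies (4.4).

The $M$ cells inside $I$ contribute at most $(|I|/M)^{2m-1}\mu(I)^2\le A_I^2/M$. Summing, and using (4.3) and (4.4), we obtain

$$
\sum_{I\in T}\eta(I)\le2^{-D}W^2+\frac CM\bigl(NLD\tau^2+D\delta^2\bigr)\le2^{-D}W^2+\frac{CLD}M\,\delta^2.
$$

By Lemma 2.1, suitable $D=O(L)$ and $M=O(L^2)$ make the right side as small a fixed multiple of $\delta^2$ as we wish. Lemma 4.1 completes the proof. ∎

## 5. Computation in nearly linear time

We count arithmetic operations and comparisons on real numbers. Expectations refer only to the randomization in Theorem 1.2.

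**Theorem 5.1.** *Fix $k\ge1$. There is an algorithm that, for all distinct observations in $(0,1)$ and all $\alpha,\varepsilon>0$, returns a probability density $f\in H_0^k(0,1)$ with*

$$
\|f-f^*\|+\sup|f-f^*|\le\varepsilon.
$$

*The density $f$ consists of $O(NL^4)$ polynomial pieces of degree at most $2k$. The expected number of operations is $NL^{O(1)}$. The same conclusions hold for Problem S, with an exactly admissible function in place of $f$ and with $u^*$ in place of $f^*$.*

In view of Theorem 4.1, the main remaining task is to minimize $F$ over $S(T)$. We reduce it to a linear program.

**Lemma 5.1.** *For each $q\ge2$ one can construct, in $q^{O(1)}$ operations, a system of $q^{O(1)}$ linear equations between the coefficients of a polynomial $P$ of degree at most $2k$ and $q^{O(1)}$ variables $c_w\ge0$, such that:*

(i) *if $P\ge0$ on $[-1,1]$, the system has a solution with $c_w\le2^{2kq}\max_{[-1,1]} P$;*

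(ii) *if the system holds with total absolute residual at most $\kappa$, then $P\ge-\kappa-2^{-q}\max_{[-1,1]}|P'|$ on $[-1,1]$.*

*Proof.* Let $\sigma_0=1$, let $\sigma_1,\dots,\sigma_q\in\{-1,1\}$, and put

$$
t_j=\sigma_j\sum_{i=j+1}^q\sigma_i2^{j-i},\qquad0\le j\le q.
$$

Then $t=t_0$ runs through the midpoints of $2^q$ equal subintervals of $[-1,1]$, and $t_q=0$. For $j<q$,

$$
|t_j|=\sigma_{j+1}\sum_{i>j}\sigma_i2^{j-i}=\tfrac12(1+t_{j+1}).
$$

So the positive and negative parts $t_j^\pm=(|t_j|\pm t_j)/2$ are quadratic polynomials in $\sigma$.

Given $s_0\in[-1,1]$, define $s_{j+1}=2|s_j|-1$. Then

$$
(t_j-s_j)^2=4(t_j^+s_j^-+t_j^-s_j^+)+\tfrac14(t_{j+1}-s_{j+1})^2.
$$

It follows that $(t-s_0)^2$ is a nonnegative combination of $1$ and the $t_j^\pm$.

A polynomial that is nonnegative on $[-1,1]$ is a product of nonnegative affine factors and factors $(t-s)^2+c$ with $c\ge0$. If $|s|>1$, then $(t-s)^2$ is $(t-\operatorname{sign}s)^2$ plus a nonnegative affine function. Hence

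$$
P(t_0)=\sum_wc_w\,w(\sigma),\qquad c_w\ge0, \tag{5.1}
$$

where $w$ runs over the products of at most $2k$ of the nonnegative functions $1\pm t_0$ and $t_j^\pm$. Reduce both sides using $\sigma_i^2=1$, and equate the coefficients of the multilinear monomials, all of which have degree at most $4k$. This is the required system.

The values of each $w$ are integer multiples of $2^{-2kq}$. Taking $c_w=0$ when $w$ vanishes identically, we get (i). Under the hypothesis of (ii), identity (5.1) holds to within $\kappa$ for every $\sigma$. So $P\ge-\kappa$ at the midpoints, and (ii) follows. ∎

**Lemma 5.2.** *Let $T$ have $O(NL^4)$ cells, each of length at least $2^{-O(L)}$, and let $2^{-O(L)}\le\beta\le1$. In $NL^{O(1)}$ expected operations one can find $u\in S(T)$ with $F(u)\le\min_{S(T)}F+\beta$.*

*Proof.* Parametrize $u$ by its derivatives of order less than $k$ at the nodes and, on each cell, the coefficient of $\theta(\hat t)^k$. In Problem D, omit the derivatives at $0$ and $1$. Smoothness and the boundary conditions then hold automatically.

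The minimizer $u_T$ over $S(T)$ satisfies $F(u_T)\le F(u_0)$, so its parameters are bounded by $2^{O(L)}$. In Problem D, the inequality $F'(u_T)\theta^k\ge0$ also gives $u_T(x_i)\ge2^{-O(L)}$. Impose these bounds on the variables. In particular, in Problem D require $u(x_i)\in[1/H,H]$, where $2\le H\le2^{O(L)}$.

*A linear objective.* Expand $u^{(k)}$ in Legendre polynomials on each cell. The quadratic part of $F$ becomes a positively weighted sum of squares of affine forms $\xi$, each involving the variables of one cell. Let $V$, with $1\le V\le2^{O(L)}$, bound all the $|\xi|$. Replace $\xi^2$ by a variable $y\in[0,V^2]$ subject to $y\ge\xi^2$. This constraint is equivalent to

$$
y-2V\xi t+V^2t^2\ge0\quad\text{for }|t|\le1. \tag{5.2}
$$

Replace $\log u(x_i)$ by $2^p(s_p-1)$, where $s_0=u(x_i)$, $s_j\in[1/H,H]$ and $s_{j+1}^2\le s_j$. These constraints can also be written in the form (5.2). For $|\log s|\le2^p$,

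$$
\log s\le2^p(s^{2^{-p}}-1)\le\log s+2^{-p}(\log s)^2.
$$

So some $p=O(L)$ makes the total error from this replacement at most $\beta/4$.

Finally, require $u^{(r)}\ge0$ on each cell. On the two end cells in Problem D, write this as $u/t^k\ge0$ and $u/(1-t)^k\ge0$.

We now have a linear objective on a box, bounded there by $2^{O(L)}$. After rescaling, each constraint says that a polynomial of degree at most $2k$, depending affinely on the variables, is nonnegative on $[-1,1]$. The minimum is at most $F(u_T)$.

*Repair of small violations.* Suppose that, at a point of the box, all these polynomials are at least $-\kappa$, where $\kappa\le1$. Then $y\ge\xi^2-\kappa$ and, by induction, $s_p\le s_0^{2^{-p}}(1+H\kappa)$. Add to $u$ a multiple of $\theta^k$ in Problem D, or of $t^r$ in Problem S, with coefficient $2^{O(L)}\kappa$. The result lies in $S(T)$. Its value of $F$ exceeds the linear objective by at most $\beta/4+2^{O(L)}\kappa$. Fix $\kappa=2^{-O(L)}$ so that this excess is at most $\beta/2$.

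*The linear program.* Replace each polynomial constraint by the system of Lemma 5.1, with the bounds on $c_w$ supplied by (i). Choose $q=O(L)$ so that $2^{-q}\max|P'|\le\kappa/2$ throughout the box. To each equation add the difference of two nonnegative slack variables, and charge each slack a price $U$ in the objective.

The minimum is still at most $F(u_T)$. So a solution accurate to $\beta/2$ has total slack at most $2^{O(L)}/U$, which is below $\kappa/2$ for a suitable $U=2^{O(L)}$. By Lemma 5.1(ii) and the repair above, such a solution gives the required $u$.

It remains to check the hypotheses of Theorem 1.2. The slacks give full row rank. Let their upper bounds be a sufficiently large $2^{O(L)}$, and let all other ranges have length at least $1$. Placing the other variables at the centers of their ranges then gives a feasible point with $\varrho\ge1/2$.

Attach each equation to the cell from which it arose, using an adjacent cell for the equations of an observation. Each variable occurs only in the equations of one cell or of two adjacent cells. The sets of equations attached to pairs of adjacent cells therefore form a path decomposition of width $L^{O(1)}$. There are $NL^{O(1)}$ variables, and accuracy $\epsilon=2^{-O(L)}$ suffices. Theorem 1.2 gives the stated cost. ∎

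*Proof of Theorem 5.1.* Consider first Problem S or D($\lambda$). Suppose that an admissible piecewise polynomial $u$ satisfies $F(u)-F(u^*)\le\delta^2$. Initially this holds for $u=u_0$ and some $\delta=2^{O(L)}$.

If $r=0$, the load is known and we take $\tilde\ell=\ell$. If $r\ge1$, define $\tilde\ell$ by (2.4) with $u$ in place of $u^*$; running sums give it in $O(N)$ operations. By (2.3), $\|u-u^*\|^2\le2\delta^2$, and for $r\ge1$

$$
\sup|\tilde\ell-\ell|\le\alpha^{-1}(2\alpha N\delta^2)^{1/2}\le2N\delta.
$$

So (4.1) holds.

Apply the refinement rule. At each depth its integrals can be evaluated in one sweep through the pieces of $u$. Then apply Lemma 5.2 with $\beta=\min(1,\delta^2/8)$. By Theorem 4.1, the new function has $O(NL^4)$ pieces and satisfies our assumption with $\delta/2$ in place of $\delta$. After $O(L)$ rounds, $\delta$ is below any prescribed $2^{-O(L)}$. By (2.2) and (2.3), this settles Problem S.

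For the MPLE we must also find the multiplier. Let $u_\lambda$ solve D($\lambda$). Adding the inequalities given by (2.3) for $\lambda$ and for $\lambda^*$, we get

$$
\|u_\lambda-f^*\|^2\le(\lambda^*-\lambda)\Bigl(\int u_\lambda-1\Bigr). \tag{5.3}
$$

In particular $|\int u_\lambda-1|\le|\lambda-\lambda^*|$.

Bisect an interval of length $2^{O(L)}$ known to contain $\lambda^*$. At the midpoint $\lambda$, compute an admissible $u$ with $\|u-u_\lambda\|\le\varepsilon'$, and stop if $|\int u-1|\le2\varepsilon'$. Otherwise $\int u-1$ has the sign of $\int u_\lambda-1$, and (5.3) shows which half contains $\lambda^*$.

The process stops within $O(L+\log(1/\varepsilon'))$ steps. At that point (5.3) gives $\|u_\lambda-f^*\|^2\le2^{O(L)}\varepsilon'$. For a suitable $\varepsilon'=2^{-O(L)}$, the density $f=u/\int u$ has the stated accuracy. ∎

**Corollary 5.1.** *In $NL^{O(1)}$ expected operations one can also compute a list of points with two properties. Every listed point other than $0$ and $1$ is within $\varepsilon$ of a knot of $f^*$. Every knot at which $f^{*(2k-1)}$ jumps by at least $\varepsilon$ in absolute value is within $\varepsilon$ of a listed point.*

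*Proof.* By Theorem 3.1 and (2.7), the nonatomic part of $\mu$ has density at most $|\lambda^*|$. The atoms of $\mu$ are the absolute jumps of $f^{*(2k-1)}$ inside the gaps.

Choose $j=O(L)$ with $2^{-j}(1+|\lambda^*|)\le c\varepsilon$, where $c$ is small. Then choose $\delta=2^{-O(L)}$ with $\delta\le c\varepsilon|I|^{k-1/2}$ for all dyadic $I$ of depth at most $j$. By Theorem 5.1 and (2.1), we can compute $u$ and $\tilde\ell=N/(2\alpha)-\|u\|^2$ satisfying (4.1) for D($\lambda^*$).

Run the bisection of Section 4 to depth $j$; Lemma 4.2 bounds its cost. List $0$, $1$, the observations, and the midpoints of those resulting interior intervals of depth $j$ for which $\tilde A_I\ge\frac12\varepsilon|I|^{k-1/2}$.

For such an interval, (4.3) gives $\int\psi_I\,d\mu\ge\varepsilon/4$. This exceeds the possible nonatomic contribution, so $3I$ contains a knot.

Conversely, let $z$ be an atom of mass at least $\varepsilon$. Then $f^*$ does not vanish on a neighborhood of $z$. So there are nested dyadic intervals $I$ with $z\in\bar I$, on none of which $f^*$ vanishes identically. For the interior ones, $A_I\ge\varepsilon|I|^{k-1/2}$, and $A_I\le CB_I$ by (4.5) and Lemma 3.2. Thus all those of depth less than $j$ are bisected. The one of depth $j$ either has its midpoint listed or touches an end of its gap. ∎

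**Remark.** The exponent of $L$ depends on $k$ and is large, because of Lemma 5.1. Theorem 5.1 is a complexity bound, and we make no claim about running times in practice. The refinement rule does not depend on that lemma, and it can be combined with any solver for nonnegative splines on a given mesh. We have not treated the case $r=k$ or several simultaneous shape constraints.
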